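# Data-based Learning of Maximal Safe Sets up to a Margin: Worst-Case Optimal Memory and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case cost of removing conservatism from data-based safe control. The systems are discrete-time, with a known $C^2$ dictionary, bounded unknown parameters, a measured state, and pointwise bounded disturbances. The benchmark is the set of all initial states from which some causal controller, possibly one that experiments, keeps every data-consistent system in a polytope. The only loss allowed is a margin $\varepsilon$ on the disturbance bound. Suppose that each state equation has at most $p$ unknown parameters, whose basis functions together depend on at most $d$ variables, and let $k=\min\{p-1,d\}$. For a fixed model class with $k\ge1$, we construct a learning controller that meets the benchmark with $O(\varepsilon^{-k/2})$ bits of memory, however many samples it reads. For rational polynomial dictionaries, its synthesis time grows as $2^{O(\varepsilon^{-k/2})}$. For every $k\ge1$ we give a quadratic system for which the memory bound is optimal, and another for which the time bound is optimal under the exponential time hypothesis. Finally, for one fixed *linear* system with eleven states and two unknown parameters, deciding safety for a given polytope is PSPACE-complete, even with $1/\varepsilon$ written in unary. For a fixed rational polynomial class with at most one unknown parameter per equation, the same problem takes polynomial time.

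## I. Introduction

A controller learned from noisy data can be trusted with a constrained system only if it is safe for every model that the data leave possible. Guarantees of this kind are provided by 1) direct methods, which compute a static feedback and a set that is invariant for all data-consistent models [1]–[3], 2) robust adaptive predictive control, which updates a parameter set of fixed complexity during operation [4], and 3) safe experiment design [5].

Modares, Kiumarsi, and Modares [1] reduce the conservatism of direct methods for nonlinear systems. They compensate curvature on the cells of a partition and interpolate inputs between its nodes, so that the number of cells trades computation against conservatism. They leave maximal safe sets for future work. They also observe that their designs suffer from treating the disturbance record, which is fixed but unknown, as a worst case. This raises the question of how little conservatism is possible, and at what cost.

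A larger invariant set is not the full answer. The true system is constant, so a controller can learn about it while it runs, and can steer in order to learn. This is the dual control of Feldbaum [6]. In the spirit of data informativity [7], the right benchmark is therefore the set of states from which *any* causal controller is safe for all consistent systems. Dynamic programming over sets of consistent models attains it in principle [8], but these sets become more complex with every sample. For quadratic criteria and linear models, a sample covariance can replace them [9]. For hard constraints and pointwise bounds, we know of no result that gives the size of an adequate summary or the cost of synthesis.

Another line of research studies computational hardness. Verifying control invariance of a polytope is coNP-complete when the dimension grows [10]. Robust reachability captures PSPACE when the perturbations are exponentially small [11]. Control with a hidden state or a hidden model is PSPACE-hard when arbitrary finite transition graphs are part of the input [12], [13]. None of these results covers a fixed system with a few unknown real parameters and an inverse-polynomial margin. In that regime, a known model is handled in polynomial time by gridding.

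This paper answers both questions for fixed model classes, with a measured state, bounded parameters, and a margin $\varepsilon$ on the disturbance bound. With $k$ as in the abstract, the results are as follows.

1. For $k\ge1$ and a $C^2$ dictionary, $O(\varepsilon^{-k/2})$ bits of memory suffice to match all causal controllers (Theorem 1). The controller applies curvature compensation to the samples and stores one running maximum per node.
2. For a quadratic system on a box, this much memory is necessary (Theorem 2). The same lower bound holds for the dimension of any continuous summary of the data.
3. For one linear system with two unknown parameters, the safety decision is PSPACE-complete (Theorem 3). Its constraints are convex, and the difficulty comes entirely from choosing what to learn.
4. For rational polynomial dictionaries, synthesis time grows as $2^{O(\varepsilon^{-k/2})}$ if $k\ge1$ and polynomially if $k=0$ (Theorem 1). Under the exponential time hypothesis, the exponent cannot be improved for quadratic systems (Theorem 4).

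Several ingredients are borrowed. Quadratic compensation is the device used in [1], and earlier in global optimization [14]. Completeness up to a disturbance margin is standard for finite abstractions [15]. Our summary of the data is a variant of the coreset construction of Chan [16], which goes back to Dudley [17], and its values are counted with Bronshtein's theorem [18]. The use of one hidden model per clause, and the polynomial-space recursion over shrinking sets of models, follow [12], [13].

**Notations and Definitions.** The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ stand for the largest absolute entry, the sum of absolute entries, and the Euclidean norm. Inequalities, absolute values, and maxima of vectors are taken entrywise. For a vector $h$ and a scalar $\varepsilon$, $h+\varepsilon$ means $h+\varepsilon\mathbf 1$. A box is a product of compact intervals, and $\operatorname{sign}0=1$. Symbols introduced inside a proof are local to it.

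The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $V$ variables cannot be decided in time $O(2^{cV})$. By [19], it implies that 3-SAT with $M$ clauses cannot be decided in time $2^{o(M)}$.

## II. Problem Formulation

### A. Problem Setup

As in [1], the system is
$$x(t+1)=AZ(x(t))+Bu(t)+w(t),\tag{1}$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and a $C^2$ dictionary $Z$. Write $\Theta=[A\ \ B]$ and $\varphi(x,u)=[Z(x)^\top\ u^\top]^\top$.

**Assumption 1.** The dictionary is known and the state is measured. The matrix $\Theta$ is constant and lies in a known box $\mathcal P$. An entry of $\Theta$ is called *unknown* if its interval is not a single point.

**Assumption 2.** Inputs lie in a box $\mathcal U$. The constraint set is a polytope $\mathcal X=\{x:Fx\le g\}\subseteq[-R,R]^n$. The disturbance satisfies $|w(t)|\le h$, where $0\le h\le R\mathbf 1$.

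The *model class* $(Z,\mathcal P,\mathcal U,R)$ is fixed, and constants in $O(\cdot)$ depend only on it. The class is *rational* if $Z$ is polynomial and all numbers defining the class are rational.

Let $p\ge1$ bound the number of unknown entries in each row of $\Theta$. For each row, count the coordinates of $(x,u)$ on which the entries of $\varphi$ that multiply its unknown entries depend, and let $d$ be the largest count. Define
$$k=\min\{p-1,\ d\}.\tag{2}$$

A *sample* is a triple $\sigma=(x,u,x^+)\in[-R,R]^n\times\mathcal U\times\mathbb R^n$. It is *consistent with $\Theta$ at level $h$* if $|x^+-\Theta\varphi(x,u)|\le h$. The data $D$ are a finite, possibly empty, list of samples, which need not form one trajectory. Let $\Sigma_h(D)$ be the set of $\Theta\in\mathcal P$ consistent with all of them at level $h$.

**Definition 1 (Maximal safe set).** A causal controller maps each history $x(0),\dots,x(t)$ to an input $u(t)\in\mathcal U$. It is *safe from $x_0$ at level $h$* if, starting from $x(0)=x_0$, it keeps $x(t)\in\mathcal X$ for all $t\ge0$, all $\Theta\in\Sigma_h(D)$, and all disturbances with $|w(t)|\le h$. The maximal safe set $\mathcal S_h(D)$ consists of the $x_0\in\mathcal X$ for which such a controller exists.

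Any subset of $\mathcal X$ that an admissible static feedback renders invariant for all consistent systems lies in $\mathcal S_h(D)$. The following simple example shows that such sets can miss it entirely.

**Motivating Example.** Let $x(t+1)=\theta x(t)+u(t)+w(t)$, with $|\theta|\le1$, $h>0$, $\mathcal X=\mathcal U=[-7h,7h]$, and no data. For any input, the possible successors of $x$ fill an interval of length $2|x|+2h$. One of them has modulus at least $|x|+h$, so no nonempty bounded set is invariant for all $\theta$.

Now start at $x(0)=0$ and apply $u(t)=-\hat\theta_tx(t)$, where $\hat\theta_t\in[-1,1]$ is consistent with the last transition. Then $|x(1)|\le h$. For $t\ge1$ we have $|\theta-\hat\theta_t||x(t-1)|\le2h$ and $|x(t)|\le2|x(t-1)|+h$, so $|x(t+1)|\le4h+2h+h$. Hence $0\in\mathcal S_h(\emptyset)$.

**Problem 1: Data-based Safety with a Margin.** Given $\mathcal X$, $h$, $D$, $x_0$, and $\varepsilon\in(0,1]$, answer *yes* if $x_0\in\mathcal S_{h+\varepsilon}(D)$ and *no* if $x_0\notin\mathcal S_h(D)$. Otherwise either answer is accepted.

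In computational statements the inputs are rational, and $1/\varepsilon$ is an integer written in unary. Thus a grid of spacing $\varepsilon$ has polynomial size.

**Definition 2 (Learning controller).** A learning controller has a finite set $\mathcal Q$ of memory states, an initial state, an update $q^+=\nu(q,\sigma)$, and an output $u=\mu(q,x)\in\mathcal U$. These may depend on $\mathcal X$, $h$, and $\varepsilon$, but not on $D$ or $x_0$. It first reads the samples of $D$ one at a time. It then controls the system, reading each new transition as a sample. Its memory is $\log_2|\mathcal Q|$ bits. It is *$\varepsilon$-lossless* if, for every $D$, it is safe at level $h$ from every $x_0\in\mathcal S_{h+\varepsilon}(D)$.

### B. A Curvature-Compensated Representation of the Data

Repeatedly simplifying a set of consistent models can accumulate error. We instead use a summary whose update is exact. A *cut* is a pair $(\xi,c)\in[-1,1]^k\times[-\infty,\infty]$, which represents the information $f(\xi)\le c$ about an unknown function $f$.

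Fix $L\ge1$ and $\eta\in(0,1]$. Choose a grid $\mathcal N\subset[-3L,3L]^k$ with $O(\eta^{-k/2})$ nodes, such that every point of this cube is within Euclidean distance $\sqrt{L\eta}$ of a node. Let $\bar c$ be the point of $[-L-2,L]$ nearest to $c$, and set
$$\psi_a(\xi,c)=\Big\lfloor\frac2\eta\big(a^\top\xi-L\|\xi\|_2^2-\bar c\big)\Big\rfloor,\qquad a\in\mathcal N.\tag{3}$$

**Lemma 1.** The vectors $\psi=(\psi_a)_{a\in\mathcal N}$ have the following properties, with constants depending on $k$ and $L$.

(a) Let $f$ be $C^2$ on $[-1,1]^k$, with $|f|\le L$, $\|\nabla f\|\le L$, and $\nabla^2f\succeq-LI$. If $f(\xi)>c+\eta$, there is a node $a$ such that $\psi_a(\xi,c)>\psi_a(\xi',c')$ for every cut with $f(\xi')\le c'$.

(b) The maximum of $\psi$ over a finite nonempty list of cuts takes at most $2^{O(\eta^{-k/2})}$ values if $k\ge1$, and $O(1/\eta)$ values if $k=0$.

*Proof:* (a) Since $|f|\le L$, we also have $f(\xi)>\bar c+\eta$ and $f(\xi')\le\bar c'$. The function $\tilde f=f+L\|\cdot\|_2^2$ satisfies $\nabla^2\tilde f\succeq LI$ and $\|\nabla\tilde f\|\le3L$. Choose a node with $\|a-\nabla\tilde f(\xi)\|_2^2\le L\eta$. By strong convexity,
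$$\begin{aligned}a^\top\xi'-L\|\xi'\|_2^2-\bar c'&\le a^\top\xi'-\tilde f(\xi')\\&\le a^\top\xi-\tilde f(\xi)+\tfrac1{2L}\|a-\nabla\tilde f(\xi)\|_2^2\\&<a^\top\xi-L\|\xi\|_2^2-\bar c-\eta/2 .\end{aligned}$$
A gap of $\eta/2$ survives the rounding in (3).

(b) For $k=0$ there is one entry, of size $O(1/\eta)$. Let $k\ge1$. Rounding commutes with maxima. Before scaling and rounding, the maximum is a convex function of $a\in[-3L,3L]^k$, with values and Lipschitz constant bounded in terms of $k$ and $L$. Bronshtein's theorem [18] states that such a class of convex functions on a $k$-dimensional cube is covered by $2^{O(\eta^{-k/2})}$ sup-norm balls of radius $\eta/2$. Within one ball, each rounded entry has at most three possible values. The additional factor $3^{|\mathcal N|}$ is also $2^{O(\eta^{-k/2})}$. ∎

**Lemma 2.** Under Assumptions 1 and 2, fix a level $\bar h\ge0$ and $\eta\in(0,1]$. There is a map $\Psi$ from samples to vectors with $O(\eta^{-k/2})$ entries, each taking $O(1/\eta)$ values in $\mathbb Z\cup\{-\infty\}$, with the following properties.

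(a) If $\sigma$ is not consistent with $\Theta\in\mathcal P$ at level $\bar h+\eta$, then one entry of $\Psi(\sigma)$ is finite and exceeds that entry of $\Psi(\sigma')$ for every $\sigma'$ consistent with $\Theta$ at level $\bar h$.

(b) As $E$ ranges over finite lists of samples, the summary
$$q(E)=\max_{\sigma\in E}\Psi(\sigma),\qquad q(\emptyset)=-\infty,\tag{4}$$
takes $2^{O(\eta^{-k/2})}$ values if $k\ge1$, and polynomially many in $1/\eta$ if $k=0$.

*Proof:* Consistency at level $\bar h$ consists of $2n$ inequalities, one for each row and sign. Each has the form $\vartheta^\top\zeta\le c$. Here $\vartheta$ collects the unknown entries of the row, $\zeta$ collects the matching entries of $\pm\varphi(x,u)$, and $c$ is determined by the sample. Let $\bar\zeta\ge1$ bound $\|\zeta\|$ over all samples.

Suppose that $k=d$. After an affine rescaling, $\zeta$ is a $C^2$ function of some $\xi\in[-1,1]^k$. The inequality is then a cut on $f(\xi)=\vartheta^\top\zeta(\xi)$. Give $\Psi$ one block (3) for each row and sign.

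Suppose instead that $k=p-1$. Pad $\vartheta$ and $\zeta$ with zeros to length $p$. If $\zeta\ne0$, divide the inequality by $\|\zeta\|$. The vector $\zeta/\|\zeta\|$ lies on one of the $2p$ facets of the cube $[-1,1]^p$. Select one such facet, and let $\xi$ be the $p-1$ free coordinates. The inequality becomes a cut on an affine function $f(\xi)$, determined by $\vartheta$ and the facet. If $\zeta=0$, use the first facet, with the cut $(0,+\infty)$ when $c\ge0$ and $(0,-\infty)$ otherwise. Give $\Psi$ one block for each row, sign, and facet. The selected block is (3), and the blocks of the other facets are $-\infty$.

In both cases, one constant $L$ serves all $\Theta\in\mathcal P$. A satisfied inequality gives a satisfied cut. A violation by more than $\eta$ gives a cut violated by more than $\eta/\bar\zeta$. Apply Lemma 1, with accuracy $\eta/\bar\zeta$, to each of the boundedly many blocks. ∎

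**Remark 1.** Keeping one maximizing sample for each entry of (4) gives a sublist $D'$ of $O(\eta^{-k/2})$ samples. By Lemma 2(a), $\Sigma_{\bar h}(D)\subseteq\Sigma_{\bar h}(D')\subseteq\Sigma_{\bar h+\eta}(D)$. Thus the summary also selects, online, the data columns that a direct design needs to keep.

## III. Data-based Safe Control Matching All Causal Controllers

The next theorem uses (4) as the memory of a controller. Its input is chosen by solving a safety game in which the state and the summary evolve together.

**Theorem 1.** Let Assumptions 1 and 2 hold, fix the model class, and let $\varepsilon\in(0,1]$.

1. There is an $\varepsilon$-lossless learning controller with $O(\varepsilon^{-k/2})$ bits of memory if $k\ge1$, and $O(\log(2/\varepsilon))$ bits if $k=0$. Its memory state after reading $D$ determines a set $\hat{\mathcal S}$ from which it is safe at level $h$, and
$$\mathcal S_{h+\varepsilon}(D)\subseteq\hat{\mathcal S}\subseteq\mathcal S_h(D).\tag{5}$$
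2. If the class is rational and $k\ge1$, the controller can be constructed, and Problem 1 solved, in time $2^{O(\varepsilon^{-k/2})}$ times a polynomial in the input length. If the class is rational and $k=0$, the time is polynomial.
3. If the class is rational, Problem 1 can be solved in polynomial space.

*Proof:* See Appendix. ∎

The memory in Theorem 1 can far exceed what is needed to store the parameters to accuracy $\varepsilon$. The next theorem shows that this is unavoidable. Consider the state $x=(z,y)\in\mathbb R^k\times\mathbb R$ and the system
$$z^+=w_z,\qquad y^+=\theta^\top\begin{bmatrix}z\\ \|z\|_2^2\end{bmatrix}+u+w_y,\tag{6}$$
with $\|\theta\|\le1$ and $|u|\le1$. Here $p=k+1$ and $d=k$.

**Theorem 2.** Let $k\ge1$ and $0<\varepsilon\le1/400$. For (6), take
$$\mathcal X=[-\tfrac1{10},1]^k\times[-\tfrac1{10},\tfrac1{10}],\qquad h=(\tfrac1{20}-2\varepsilon)\mathbf 1 .$$
There are an integer $J\ge(3600k\varepsilon)^{-k/2}$ and data sets $D_\alpha$, depending continuously on $\alpha\in[-1,1]^J$, with $\Sigma_h(D_\alpha)\neq\emptyset$ and $\mathcal S_{h+\varepsilon}(D_\alpha)=\mathcal X$. Suppose that a design assigns to each $D_\alpha$ a causal controller that is safe at level $h$ from all of $\mathcal X$. Then the following hold.

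1. The design uses at least $2^J$ different controllers. In particular, every $\varepsilon$-lossless learning controller has at least $J$ bits of memory.
2. If the controller depends on the data only through a continuous summary with values in $\mathbb R^K$, then $K\ge J$.
3. If its first input is a linear combination of $K$ data-independent functions of the state, then $K\ge J$.

*Proof:* See Appendix. ∎

**Remark 2.** In Theorem 2, a static feedback that interpolates between $O(\varepsilon^{-k/2})$ nodes renders the whole box invariant. The lower bound therefore applies already to prescribed templates, as studied in [1]. Part 3 shows that this number of nodes has the optimal order, and that gains on any fixed finite dictionary lose a positive margin. Part 2 gives the same conclusion for designs based on a least-squares model and sample covariances, even in exact arithmetic.

## IV. The Complexity of Data-based Safe Control Design

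Both results of this section concern one uncertain equation,
$$y(t+1)=\theta^\top\zeta(t)+u_y(t)+w_y(t),\qquad|w_y(t)|\le1,\tag{7}$$
whose regressor $\zeta(t)$ is a function of the state. If a regressor has occurred before, the controller can subtract the response it saw then and guarantee $|y|\le2$. The next lemma shows when this guarantee is impossible. The underlying geometry is that of Elfving's symmetric convex hull of the regressors [20].

**Lemma 3.** Suppose that $\theta$ enters the system only through (7). Fix a causal controller and a closed-loop trajectory with $\theta=0$ and $w_y\equiv0$. Suppose that, for some $\theta_*$, $t$, and $\beta\ge0$, this trajectory satisfies
$$|\theta_*^\top\zeta(s)|\le1\quad(s<t),\qquad\theta_*^\top\zeta(t)>1+\beta .$$
Then one of the parameters $\pm\theta_*$, with an admissible $w_y$, produces $|y(t+1)|>2+\beta$ and leaves the other entries of $x(t+1)$ unchanged.

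*Proof:* For the parameter $\pm\theta_*$, take $w_y(s)=\mp\theta_*^\top\zeta(s)$ for $s<t$ and $w_y(t)=\pm1$. Keep the other disturbances unchanged. Both trajectories agree with the given one up to time $t$, so the controller applies the same $u(t)$. Then $y(t+1)=u_y(t)\pm(\theta_*^\top\zeta(t)+1)$. ∎

### A. Linear Systems with Two Unknown Parameters

Let $v=(c_1,c_2,\xi,a)\in\mathbb R^4$, $\bar v=(\bar c_1,\bar c_2,\bar\xi,\bar a)$, $z\in\mathbb R^2$, and $x=(v,\bar v,z,y)\in\mathbb R^{11}$. Consider
$$\begin{aligned}c^+&=u_c+w_c,&\xi^+&=u_\xi+w_\xi,&a^+&=w_a,\\ \bar v^+&=v+w_{\bar v},&z^+&=u_z+w_z,&y^+&=\theta^\top z+u_y+w_y,\end{aligned}\tag{8}$$
with $\theta\in[-5,5]^2$, $\mathcal U=[-12,12]^6$, and $R=12$. The entries of $h$ for $a$ and $y$ equal $1$, and the others equal $0$. This system is linear, and its state matrix is nilpotent for every $\theta$.

**Theorem 3.** Problem 1 for the fixed system (8) is PSPACE-complete. More precisely, it can be solved in polynomial space, and every quantified Boolean formula can be converted in polynomial time into $\mathcal X$, $x_0$, and $\varepsilon$ such that
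$$\text{true}\ \Rightarrow\ x_0\in\mathcal S_{h+\varepsilon}(\emptyset),\qquad\text{false}\ \Rightarrow\ x_0\notin\mathcal S_h(\emptyset).$$

*Proof:* See Appendix. ∎

In the reduction, each clause is a regressor on a parabola. A truth value permits experiments at the clauses it satisfies, and all clauses are tested at the end. Convex constraints cannot forbid fractional truth values. However, a fractional value only permits weaker experiments, and these do not suffice to pass a test.

**Remark 3.** The known entries in (8) can be replaced by data. Let every entry of $[A\ B]$ range over $[-5,5]$. For each of the 17 regressors $e_j/5$, with $e_j$ a unit vector, supply two samples generated with $\theta=0$ and disturbances $h$ and $-h$. For the two $z$-directions, set $w_y=0$ instead. At level $h$, the consistent systems are exactly those in (8). At level $h+\varepsilon'$, each previously known entry is within $5\varepsilon'$ of its value. On $\mathcal X\times\mathcal U$, this acts as an extra disturbance of at most $17\cdot12\cdot5\varepsilon'$. Taking $\varepsilon'=\varepsilon/1021$ proves hardness when $A$ and $B$ are entirely unknown and the data matrix has full row rank.

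### B. Systems with a Quadratic Dictionary

The reduction for Theorem 3 spends a polynomial factor of the margin on keeping time. One quadratic term removes this loss and gives the exponent of Theorem 1.

**Theorem 4.** For every $k\ge1$, there is a rational model class with a quadratic dictionary, $p=k+1$, and $d=k$ for which the following holds. Unless ETH fails, Problem 1 cannot be solved in time $2^{o(\varepsilon^{-k/2})}$ times a polynomial in the input length.

*Proof:* See Appendix. ∎

### C. Discussion

*1) Number of unknown parameters.* With one unknown parameter per equation, the consistent set is a product of intervals, and the problem is polynomial. With two, it can be a polygon whose many corners are removed independently by experiments. Theorems 1 and 3 place the worst-case transition exactly there. Since $k\le d$, adding basis functions of the same $d$ variables never raises the exponent above $d/2$.

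*2) Scope.* The lower bounds concern specific model classes, and other classes with the same $k$ may be easier. Theorems 3 and 4 use unequal disturbance bounds and polytopes with polynomially many facets. The constants and polynomial degrees in Theorem 1 depend on the model class, including its dimension. Memory counts the information retained about the data, not the fixed table $\mu$. That table may be exponentially large, so the controller is mainly a benchmark for practical designs.

## V. Conclusion

For a fixed model class with a $C^2$ dictionary, bounded parameters, a measured state, and $k\ge1$, a summary of $O(\varepsilon^{-k/2})$ bits matches every causal safe controller up to a disturbance margin $\varepsilon$. In the worst case, no summary of smaller order does so. Using the summary optimally is PSPACE-hard already for one linear system with two unknown parameters. For rational polynomial classes, the worst-case time is $2^{\Theta(\varepsilon^{-k/2})}$ under ETH. Whether linear systems also attain this time exponent remains open.

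## VI. Appendix

### Proof of Theorem 1

*Discretization.* Let $\eta=\varepsilon/3$. Let the integer $L_0$ be a Lipschitz constant of $(\Theta,x,u)\mapsto\Theta\varphi(x,u)$ on $\mathcal P\times[-R,R]^n\times\mathcal U$, and put $\delta=\eta/(L_0+1)$. Round states toward zero to the grid $\delta\mathbb Z^n$. Round inputs and parameters to a nearest point of finite $\delta$-nets contained in $\mathcal U$ and $\mathcal P$. Hats denote rounded quantities. By the choice of $\delta$:

(R) Moving each of $\Theta,x,u,x^+$ by at most $\delta$ within its domain changes each entry of $x^+-\Theta\varphi(x,u)$ by at most $\eta$.

Apply Lemma 2 with $\bar h=h+\eta$. For each net parameter $\hat\Theta$, let $\Phi(\hat\Theta)$ be the maximum of $\Psi$ over all grid samples consistent with $\hat\Theta$ at level $h+\eta$. Call $q$ *plausible* if $q\le\Phi(\hat\Theta)$ for some net parameter. For a list $E$ of grid samples:

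(P1) If some net parameter is consistent with $E$ at level $h+\eta$, then $q(E)$ is plausible.

(P2) If $q(E)$ is plausible, then some net parameter is consistent with $E$ at level $h+2\eta$.

The first statement follows from the definition of $\Phi$, and the second from Lemma 2(a).

*The game.* A position is a pair $(q,\hat x)$, where $q$ is a summary and $\hat x$ is a grid point in $[-R,R]^n$. The controller chooses a net input $\hat u$. The opponent chooses any grid point $\hat x^+$ for which
$$q^+=\max\{q,\Psi(\hat x,\hat u,\hat x^+)\}$$
is plausible. If there is none, the controller wins. Call $\hat x^+$ *good* if $\hat x^++[-\delta,\delta]^n\subseteq\mathcal X$. If it is not good, the controller loses. Otherwise play continues from $(q^+,\hat x^+)$.

A position is *winning* if the controller has a strategy that never loses from it. At each winning position, fix the first input of such a strategy. Every legal reply to this input is good and leads to a winning position.

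The learning controller updates its memory by $q^+=\max\{q,\Psi(\hat\sigma)\}$. It applies the fixed input at $(q,\hat x)$ if that position is winning, and any input otherwise. Lemma 2(b) gives the memory bounds. Let $\hat D$ be the rounded data, and define
$$\hat{\mathcal S}=\{x_0\in\mathcal X:(q(\hat D),\hat x_0)\text{ is winning}\}.$$

*Safety from $\hat{\mathcal S}$.* Let $\Theta\in\Sigma_h(D)$ and $|w(t)|\le h$. Suppose that the states up to time $t$ lie in $\mathcal X$ and that the current position is winning. By (R), the rounded data and all rounded transitions, including the one to $x(t+1)$, are consistent with $\hat\Theta$ at level $h+\eta$. By (P1), $\hat x(t+1)$ is a legal reply. It is therefore good, so $x(t+1)\in\mathcal X$, and the new position is winning. Induction proves safety and the second inclusion in (5).

*The first inclusion.* Let a causal controller $\pi$ be safe from $x_0\in\mathcal X$ at level $h+\varepsilon$. Play from $(q(\hat D),\hat x_0)$ by feeding $\pi$ the history $x_0,\hat x_1,\dots,\hat x_t$ and rounding its output. Suppose that $\hat x_{t+1}$ is a legal reply. By (P2), some net parameter $\hat\Theta$ is consistent at level $h+2\eta$ with $\hat D$ and with all moves so far. By (R), $\hat\Theta\in\Sigma_{h+\varepsilon}(D)$.

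Take any $x'$ within $\delta$ of $\hat x_{t+1}$. Again by (R), the sequence $x_0,\hat x_1,\dots,\hat x_t,x'$ is a trajectory of $\hat\Theta$ under $\pi$, with disturbances bounded by $h+\varepsilon$. Hence $x'\in\mathcal X$, and $\hat x_{t+1}$ is good. This strategy never loses, which proves (5) and part 1. Problem 1 is solved by testing whether $x_0\in\hat{\mathcal S}$.

*Time.* For a rational class, all grids can be taken rational, and $\Psi$ is computable in polynomial time. There are polynomially many net parameters. There are also only polynomially many grid samples consistent with one of them at level $h+2\eta$, and by (P2) these include all legal moves. So the vectors $\Phi(\hat\Theta)$ and the legal moves can be computed in polynomial time. Goodness is the test $F\hat x^++\delta|F|\mathbf 1\le g$.

Enumerate the plausible summaries by starting at $q(\emptyset)$ and adding such samples. Then solve the finite game by repeatedly deleting positions at which every input has a reply that is not good or leads to a deleted position. Positions with an implausible summary have no legal reply and are winning. The total time is polynomial in $|\mathcal Q|$ and the input length, which proves part 2.

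*Space.* Let $W(q)$ be the set of $\hat x$ for which $(q,\hat x)$ is winning. It is the largest set $Y$ in which every point has an input whose legal replies are all good and satisfy
$$\hat x^+\in Y\ \text{ if }q^+=q,\qquad\hat x^+\in W(q^+)\ \text{ if }q^+\ne q .$$
Compute it by repeated deletion, making a recursive call whenever $q^+\ne q$. Each call increases an entry of the summary and decreases none. There are polynomially many entries, each with polynomially many values, so the recursion has polynomial depth. Each level stores one summary, one set of grid points, and some counters. This proves part 3. ∎

### A family of quadratics

The remaining proofs use, for $\bar z\in[\frac12,1]^k$, the function
$$f_{\bar z}(z)=1-\frac{\|z-\bar z\|_2^2}{\|\bar z\|_2^2}=\frac{2\bar z^\top z-\|z\|_2^2}{\|\bar z\|_2^2}.\tag{9}$$
It is a linear combination of the entries of $z$ and of $\|z\|_2^2$, with coefficients of modulus at most $4$. For $z\in[-\frac1{10},\frac{11}{10}]^k$ we have $|z_i-\bar z_i|\le1.2\,\bar z_i$. Also $\frac14\le\|\bar z\|_2^2\le k$. On this cube, therefore,
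$$\max\{-\tfrac12,\ 1-4\|z-\bar z\|_2^2\}\le f_{\bar z}(z)\le1-\|z-\bar z\|_2^2/k.\tag{10}$$

### Proof of Theorem 2

*The data.* Put $h_w=\frac1{20}-2\varepsilon$, $\beta=5\varepsilon$, and $\rho^2=2\beta k/h_w$. Then $h_w\ge0.045\ge3\beta$. Choose points $\bar z_1,\dots,\bar z_J\in[\frac12,1]^k$ on a grid of spacing $2\rho$, with $J\ge(4\rho)^{-k}\ge(3600k\varepsilon)^{-k/2}$. Define
$$b_\alpha(z)=\beta\sum_{j=1}^J\alpha_j\max\{0,\ 1-\|z-\bar z_j\|_2^2/\rho^2\}.$$
At most one term is nonzero at any point, so $|b_\alpha|\le\beta$.

Partition $[-\frac1{10},1]^k$ into cubes of side $\Delta$, with $\Delta^2\le8\varepsilon/k$ and $O(\varepsilon^{-k/2})$ nodes $z_\ell$. For each node, $D_\alpha$ contains the sample
$$x=(z_\ell,0),\qquad u=0,\qquad x^+=(0,b_\alpha(z_\ell)).$$
These data are consistent with $\theta=0$ at level $h$.

*A safe feedback.* Let $\lambda_\ell(z)$ be the multilinear interpolation weights, and apply $u=-\sum_\ell\lambda_\ell(z)b_\alpha(z_\ell)$. Take any $\theta$ consistent at level $h+\varepsilon$, and write $f(z)=\theta^\top[z^\top\ \|z\|_2^2]^\top$. Interpolation reproduces linear functions and approximates $\|z\|_2^2$ within $k\Delta^2/4\le2\varepsilon$. At every node, $|f(z_\ell)-b_\alpha(z_\ell)|\le h_w+\varepsilon$. Hence
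$$|y^+|\le2\varepsilon+2(h_w+\varepsilon)=\tfrac1{10}.$$
Also $\|z^+\|\le\frac1{20}$. Thus $\mathcal S_{h+\varepsilon}(D_\alpha)=\mathcal X$.

*What a safe controller must know.* Suppose that $\alpha_j=1$. Set $f=(h_w+\beta)f_{\bar z_j}$, whose coefficients have modulus less than $1$, and write $r=\|z-\bar z_j\|_2$. Considering $r\le\rho$ and $r>\rho$ separately gives $b_\alpha(z)\ge\beta-2\beta r^2/\rho^2$. By (10), on $[-\frac1{10},1]^k$,
$$f(z)-h_w\le\beta-h_wr^2/k=\beta-2\beta r^2/\rho^2\le b_\alpha(z),$$
$$f(z)+h_w\ge(h_w-\beta)/2\ge\beta\ge b_\alpha(z).$$
So $f$ is consistent with $D_\alpha$ at level $h$. From $x_0=(\bar z_j,0)$, this system with $w_y=h_w$ gives $y^+=2h_w+\beta+u$. Safety requires $y^+\le\frac1{10}=2h_w+4\varepsilon$, that is, $u\le-\varepsilon$. By symmetry, $\alpha_j=-1$ requires $u\ge\varepsilon$. Thus the first input $u_j$ applied at $(\bar z_j,0)$ satisfies
$$\alpha_ju_j\le-\varepsilon\quad\text{whenever }|\alpha_j|=1.\tag{11}$$

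By (11), distinct $\alpha\in\{-1,1\}^J$ need distinct controllers. A learning controller's behavior is determined by its memory state after reading the data, so part 1 follows.

For part 2 we use the antipodal argument of nonlinear approximation theory [21]. If $K<J$, the Borsuk–Ulam theorem gives an $\alpha$ on the boundary of $[-1,1]^J$ such that $D_\alpha$ and $D_{-\alpha}$ have the same summary. Some $|\alpha_j|$ equals $1$, which contradicts (11).

For part 3, if $K<J$, there is a nonzero $\gamma\in\mathbb R^J$ with $\sum_j\gamma_ju_j=0$ for all controllers of the stated form. Taking $\alpha_j=\operatorname{sign}\gamma_j$ contradicts (11). ∎

### Proof of Theorem 3

Theorem 1 gives the space bound. For hardness, we reduce from the truth of a quantified Boolean formula in conjunctive normal form, which is PSPACE-complete [22].

Let the variables be $b_1,\dots,b_V\in\{-1,1\}$, in the order of quantification, and let there be $M\ge2$ clauses. We may assume that $b_1$ is existential and that no variable occurs twice in a clause. If $b_i$ occurs in clause $j$, let $e_{ij}\in\{-1,1\}$ be the value of $b_i$ that satisfies the clause. Set
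$$H=VM+M+1,\qquad\lambda=1-\frac1{2H},\qquad K=400H^2,$$
$$\gamma=\frac1{4M^2},\qquad\omega=\frac\gamma{40},\qquad\varepsilon=\frac\omega{10HK}.$$
For clause $j$, define
$$\alpha_j=\frac12+\frac j{2M},\qquad z_j=(\alpha_j,\alpha_j^2),\qquad\theta_j=(2/\alpha_j,\,-1/\alpha_j^2).$$
By (9), $\theta_j^\top z_l=1-(\alpha_l-\alpha_j)^2/\alpha_j^2$. Hence
$$\|\theta_j\|\le4,\qquad\theta_j^\top z_j=1,\qquad0\le\theta_j^\top z_l\le1-\gamma\quad(l\ne j).\tag{12}$$

*The schedule.* Block $i$ consists of the times $t=(i-1)M+j$, $1\le j\le M$. Let $t_i$ be its first time. At time $(i-1)M+j$ we require the following.

- If $j=1$ and $b_i$ is universal, then $|\xi-\bar a|\le1$.
- If $j>1$, then $\xi=\bar\xi$.
- If $b_i$ occurs in clause $j$, then $z=\frac12(1+e_{ij}\xi)z_j$. Otherwise $z=0$.

The blocks are followed by the tests. For $1\le j\le M$, we require $z=z_j$ at time $VM+j$ and $|y|\le2$ at time $VM+j+1$.

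Write each requirement as one or more affine inequalities $r(x)\le0$. Each such $r$ is at most $24$ on $\{\|x\|\le12\}$.

*The polytope.* The pair $c=(c_1,c_2)$ serves as a clock. Define
$$\ell_t(c)=c_2-2\lambda^tc_1+\lambda^{2t},$$
so that $\ell_t(\lambda^s,\lambda^{2s})=(\lambda^s-\lambda^t)^2$. For $t\le H$ we have $\lambda^t\ge\frac12$, and therefore
$$K(\lambda^s-\lambda^t)^2\ge K/(4H)^2=25\qquad(s\ge0,\ s\ne t).\tag{13}$$
Let $\mathcal X$ be given by
$$\|x\|\le12,\quad|\xi|\le1+\varepsilon,\quad|c_1-\lambda\bar c_1|\le3\varepsilon,\quad|c_2-\lambda^2\bar c_2|\le3\varepsilon,\tag{14}$$
together with
$$r(x)\le K\ell_t(c)+\omega\tag{15}$$
for each inequality $r$ scheduled at a time $t$. The initial state has $c=(1,1)$, $\bar c=(\lambda^{-1},\lambda^{-2})$, and all other entries zero. The polytope has $O(H)$ inequalities of polynomial bit length, and $1/\varepsilon=640000M^2H^3$.

*True formulas.* Let $|w|\le h+\varepsilon$. The controller always applies $u_c(s)=(\lambda^{s+1},\lambda^{2s+2})$. Then the clock constraints in (14) hold, and $\ell_t(c(s))$ is within $3\varepsilon$ of $(\lambda^s-\lambda^t)^2$. Since $3K\varepsilon\le\omega/2$, (13) shows that the right side of (15) is at least $25$ at all times $s\ne t$, and at least $\omega/2$ at time $t$. It is therefore enough to respect the first two bounds in (14) and to meet each requirement, at its own time, within $\omega/2$.

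At time $t_i-1$ the controller selects $b_i$. For an existential variable, it follows a winning strategy for the formula. For a universal variable, it takes $b_i=\operatorname{sign}a(t_i-1)$. It commands $\xi=b_i$ throughout block $i$, together with the value of $z$ required when $\xi=b_i$, and it applies $u_y=0$. The block requirements then hold within $3\varepsilon$.

The resulting assignment satisfies every clause. So for each $j$, there is a time $s_j\le VM$ with $\|z(s_j)-z_j\|\le\varepsilon$. Since $\|\theta\|_1\le10$,
$$|y(s_j+1)-\theta^\top z_j|\le1+11\varepsilon .$$
The controller commands $z(VM+j)=z_j$ and applies $u_y(VM+j)=-y(s_j+1)$. This gives $|y(VM+j+1)|\le2+22\varepsilon$, and $22\varepsilon\le\omega/2$. All inputs not specified so far are zero. All states and inputs are bounded by $12$, and $|\xi|\le1+\varepsilon$. Hence $x_0\in\mathcal S_{h+\varepsilon}(\emptyset)$.

*False formulas.* Suppose that a causal controller is safe from $x_0$ at level $h$. Run it with $\theta=0$ and with all disturbances zero except for the following values of $w_a$. For existential $i$, read $b_i=\operatorname{sign}\xi(t_i)$ from the trajectory. For universal $i$, choose $b_i$ by a strategy that falsifies the formula, and set $w_a(t_i-2)=b_i$, so that $\bar a(t_i)=b_i$. This is well defined because $t_{i-1}\le t_i-2$. The resulting assignment violates some clause $j$.

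The trajectory stays in $\mathcal X$. For $t\le H$, (14) gives $\|c(t)-(\lambda^t,\lambda^{2t})\|\le3H\varepsilon$, so $K\ell_t(c(t))\le9HK\varepsilon\le\omega$. By (15), each requirement holds at its own time within $2\omega$. It follows that $b_i\xi(t_i)\ge-2\omega$, and that $b_i\xi\ge-2M\omega$ throughout block $i$. If $b_i$ occurs in clause $j$, then $e_{ij}=-b_i$, so $|\frac12(1+e_{ij}\xi)|\le\frac34$ in that block.

Let $t=VM+j$. Every $z(s)$ with $s<t$ is thus within $2\omega$ of a vector $\mu z_l$, where $|\mu|\le1+\varepsilon$ if $l\ne j$, and $|\mu|\le\frac34\le1-\gamma$ if $l=j$. By (12) and $\|\theta_j\|_1\le8$,
$$|\theta_j^\top z(s)|\le1-\gamma+\varepsilon+16\omega\le1-\gamma/2,\qquad\theta_j^\top z(t)\ge1-16\omega=1-0.4\gamma .$$
Put $\theta_*=\theta_j/(1-\gamma/2)$. Then $\|\theta_*\|\le5$, $|\theta_*^\top z(s)|\le1$ for $s<t$, and $\theta_*^\top z(t)>1+\gamma/10>1+2\omega$. Lemma 3 gives an admissible trajectory with the same clock and with $|y(t+1)|>2+2\omega$. It violates (15), a contradiction. Hence $x_0\notin\mathcal S_h(\emptyset)$. ∎

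### Proof of Theorem 4

*The system.* Let $v=(\tau,\iota,z,\chi)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^k\times\mathbb R$ and $x=(v,\bar v,e,y)$. The dynamics are
$$\begin{aligned}v^+&=u_v+w_v,&\bar v^+&=v+w_{\bar v},\\ e^+&=\|v\|_2^2+w_e,&y^+&=\theta^\top\begin{bmatrix}z\\\|z\|_2^2\end{bmatrix}+u_y+w_y .\end{aligned}$$
Take $\|\theta\|\le5$, $R=12k+2$, and $\|u\|\le R$. The entry of $h$ for $y$ is $1$, the other entries are $0$, and there are no data. Below, $C_1,\dots,C_4$ are constants depending only on $k$, chosen in that order.

*The graph.* Given a 3-SAT formula with $M$ clauses, form a directed graph with $O(M)$ edges by joining the following parts in series.

1. Two initial blank edges.
2. For each variable, two parallel paths, one for each truth value. Each path has a blank edge, followed by one edge for every clause satisfied by that value.
3. One *test* edge for each clause.
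4. A blank loop at the last vertex.

For a rational $\rho\le\frac15$ of order $M^{-1/k}$, label the vertices by rational points of $[0,1]^k$ at mutual Euclidean distance at least $\rho$. Likewise assign to the clauses rational points $\bar z_j\in[\frac12,1]^k$ at mutual distance at least $\rho$.

Represent each edge by a vector $\pi=(\tau,\iota,z,\chi)$. Here $\tau$ and $\iota$ are the labels of its tail and head. The entry $z$ is $\bar z_j$ on an edge for clause $j$, and $0$ on a blank edge. The flag $\chi$ is $1$ on test edges and $0$ otherwise.

*The polytope.* Put $\varepsilon=1/\lceil C_4/\rho^2\rceil$. Let $\mathcal X$ be given by $\|x\|\le R$ and
$$(\bar v,e)\in\operatorname{conv}\{(\pi,\|\pi\|_2^2):\pi\text{ an edge}\}+[-C_1\varepsilon,C_1\varepsilon]^{3k+2},\tag{16}$$
$$\|\tau-\bar\iota\|\le3\varepsilon,\qquad|y|\le2+C_1\varepsilon+R(1-\bar\chi).\tag{17}$$
The dimension is fixed, so an inequality description can be computed in time polynomial in $M$. Initially, $\bar v$ and $v$ are the first and second blank edges, $e=\|\bar v\|_2^2$, and $y=0$.

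*Satisfiable formulas.* The controller commands the successive edges of the walk given by a satisfying assignment. On non-test edges it applies $u_y=0$, which gives $|y^+|\le R$. On the test edge for clause $j$, it subtracts the output observed after an earlier edge for that clause, which gives $|y^+|\le2+O(\varepsilon)$. Under disturbances $|w|\le h+\varepsilon$, the vector $v$ is within $\varepsilon$ of the current edge, and $\bar v$ is within $2\varepsilon$ of the previous edge $\pi$. Also $e=\|\pi\|_2^2+O(\varepsilon)$. So all constraints hold if $C_1$ is large enough, and $x_0\in\mathcal S_{h+\varepsilon}(\emptyset)$.

*Unsatisfiable formulas.* Suppose that a controller is safe at level $h$, and run it with $\theta=0$ and no disturbance. At time $t+1$ we have $(\bar v,e)=(v(t),\|v(t)\|_2^2)$. By (16), there are convex weights $\lambda_\pi$ such that
$$\sum_\pi\lambda_\pi\|\pi-v(t)\|_2^2=\sum_\pi\lambda_\pi\|\pi\|_2^2-2v(t)^\top\sum_\pi\lambda_\pi\pi+\|v(t)\|_2^2\le C_2\varepsilon.\tag{18}$$
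Thus $v(t)$ is within Euclidean distance $\sqrt{C_2\varepsilon}$ of some edge $\pi(t)$, and we take $\pi(0)=v(0)$. For large $C_4$, both $\sqrt{C_2\varepsilon}$ and $3\sqrt k\,\varepsilon$ are at most $\rho/4$. The first constraint in (17) then forces the edges $\pi(t)$ to form a walk.

This walk selects an assignment, which violates some clause $j$. The first edge for clause $j$ on the walk is therefore its test edge, reached at some time $t$. All edges with flag $0$ are at distance at least $\frac12$ from $v(t)$. By (18), their total weight is at most $4C_2\varepsilon$, so (16) gives $1-\chi(t)\le(4C_2+C_1)\varepsilon$. Hence (17) requires
$$|y(t+1)|\le2+C_3\varepsilon.\tag{19}$$

For $s<t$, the point $z(s)$ lies in $[-\frac1{10},\frac{11}{10}]^k$, at distance at least $\rho/2$ from $\bar z_j$. By (10),
$$|f_{\bar z_j}(z(s))|\le1-\frac{\rho^2}{4k}\quad(s<t),\qquad f_{\bar z_j}(z(t))\ge1-4C_2\varepsilon .$$
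Let $\theta_*$ be the coefficient vector of $f_{\bar z_j}/(1-\rho^2/(4k))$, so that $\|\theta_*\|\le5$. Since $\rho^2\ge C_4\varepsilon$, it satisfies the hypotheses of Lemma 3 with $\beta=C_3\varepsilon$ once $C_4$ is large enough. The resulting trajectory violates (19). Hence $x_0\notin\mathcal S_h(\emptyset)$.

Finally, $\varepsilon^{-k/2}=O(\rho^{-k})=O(M)$. An algorithm with the stated running time would decide 3-SAT in time $2^{o(M)}$, contradicting ETH. ∎
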